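# The Hardness of Minimizing the Age of Information in a General CSMA Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maatouk, Assaad and Ephremides showed that, when all links of an idealized Carrier Sense Multiple Access (CSMA) network interfere with one another, the age-optimal back-off rates solve a convex problem. In this paper, we determine how much of this result survives on an arbitrary conflict graph. Let $\kappa$ be the largest number of neighbors of a link that can transmit simultaneously. We first show that a convex problem still yields rates whose total average age is within a factor $8\kappa$ of that of the best rates. Our main result is that the exponent of $\kappa$ cannot be lowered. Unless NP = RP, no polynomial-time algorithm achieves a factor $O(\kappa^{1-\varepsilon})$ on all conflict graphs, for any $\varepsilon>0$, even when the links are identical. For $N$ links with weighted ages and no upper bound on the rates, the same holds for the factor $O(N^{1-\varepsilon})$. The proof rests on a network in which adding contenders divides the optimal total age by $\Omega(\kappa/\log\kappa)$, which is within a logarithm of the largest possible gain.

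## I. Introduction

The Age of Information (**AoI**), introduced in [1], measures how outdated a monitor's knowledge of a remote source is. It is now a standard criterion for status update systems (see [2] for a survey). When several sources share a wireless medium, their ages depend on the way the medium is allocated. Centralized scheduling under general interference constraints was studied in [3], and finite-horizon versions of that problem were proved NP-hard in [4], [5]. On the distributed side, the authors of [6] considered slotted random access without carrier sensing. They showed that the age-optimal attempt probabilities solve a convex problem for *every* pairwise interference pattern.

For CSMA, the corresponding result is due to Maatouk, Assaad and Ephremides [7] (see also [8]). They considered a single collision domain, found the total average age in closed form, and made its minimization over the back-off rates convex by a change of variables. They also showed that identical links should all use the largest allowed rate. Later works proposed and optimized age-aware variants of CSMA [9]–[11]. However, CSMA is often deployed where distant links can transmit at the same time. In that setting, calibrating the rates to meet throughput targets is a concave maximization on every conflict graph [12]. In view of [6], [7] and [12], one may hope that age-optimal back-off rates can also be computed, at least approximately, on every conflict graph.

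We show that they cannot, unless NP = RP, and we identify the loss. It is governed by the largest number $\kappa$ of pairwise non-conflicting neighbors of a link. The network of [7] has $\kappa=1$. A convex problem gives an $8\kappa$-approximation in general (Theorem 1). On the other hand, no polynomial-time algorithm gives an $O(\kappa^{1-\varepsilon})$-approximation on all graphs, even for identical links (Theorem 2). The difficulty lies in *finding* good rates, and not merely in evaluating the age. It is also specific to CSMA, since on our unweighted hard instances a fixed centralized schedule is optimal up to a constant factor. Its source is that additional contenders can make a whole network much fresher (Theorem 3). To our knowledge, these are the first inapproximability results for the age-optimal calibration of CSMA.

The closest hardness result is that of [13], which rules out, under complexity assumptions, efficient schedulers with high throughput and low delay in general networks. From it we take the idea of solving a hard problem by simulating the network. Bottleneck lower bounds for the delay of CSMA appear in [14], and coupling upper bounds at low load appear in [15]. We use arguments of both kinds. Our construction also uses the tendency of an aggressive line network to activate every second link (e.g., [16]). Finally, turning a Braess-type paradox into an inapproximability result follows the work of Roughgarden on selfish routing [17].

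Section II describes the model. Section III contains the algorithm and the lower bound. Section IV presents the example with additional contenders, and Section V concludes.

## II. System Model

We consider $N$ links, which are the vertices of a conflict graph $G$. We write $j\sim k$ when links $j$ and $k$ conflict. Apart from the graph, the model is that of [7]:

- Packets reach link $k$ as a Poisson process of rate $\lambda_k$. A new packet replaces the stored one, even during service.
- Link $k$ waits for an exponential back-off time of rate $R_k$, frozen while a neighbor transmits. It then holds the channel for an exponential time of rate $H_k$.
- A link without a new packet repeats its last one (a "fake" update).
- Sensing is instantaneous and there are no hidden nodes.

The set $X(t)$ of active links is therefore a Markov chain on the independent sets of $G$, and it is independent of the arrivals. It is reversible, with stationary distribution [12]

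$$\pi(x)\propto\prod_{k\in x}\frac{R_k}{H_k}.\tag{1}$$

We let $\theta_k$ be the stationary probability that link $k$ is active. Detailed balance gives $\theta_kH_k\le R_k$.

Let $\overline\Delta_k(\boldsymbol R)$ be the average age at the monitor of link $k$. Given weights $w_k>0$ and a bound $R_{UB}\in(0,\infty]$, the problem is

$$\mathrm{OPT}=\inf_{0<R_k\le R_{UB}}\overline\Delta(\boldsymbol R),\qquad \overline\Delta(\boldsymbol R)=\sum_{k=1}^Nw_k\overline\Delta_k(\boldsymbol R).\tag{2}$$

The rates are always finite, and $R_{UB}=\infty$ means that they have no upper bound. The problem solved in [7] is (2) with $G$ complete and $w_k=1$.

An *$\alpha$-approximation* is a possibly randomized polynomial-time algorithm that, given $G$ and rational parameters, returns with probability at least $2/3$ feasible rational rates with $\overline\Delta(\boldsymbol R)\le\alpha\,\mathrm{OPT}$. It is not required to evaluate $\overline\Delta(\boldsymbol R)$.

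Finally, $\kappa=\kappa(G)$ is the largest size of an independent set contained in the neighborhood of one link, with $\kappa=1$ if $G$ has no edges. Thus $\kappa=1$ exactly for disjoint unions of collision domains, $\kappa\le5$ for unit disk graphs, and $\kappa\le N$ always.

## III. Theoretical Analysis

### A. Preliminaries on hitting times

Let $Q$ be the generator of $X$. For functions $f,h$ of the state, the Dirichlet form is

$$\mathcal E(f,h)=\sum_x\sum_{k\in x}\pi(x)H_k\,[f(x)-f(x\setminus k)]\,[h(x)-h(x\setminus k)],$$

and we write $\mathcal E(f)=\mathcal E(f,f)$. By reversibility, $\mathcal E(f,h)=-\mathbb E_\pi[f\,Qh]$.

Let $\tau_A$ be the first time $t\ge0$ at which $X(t)$ lies in a nonempty proper set $A$ of states, and let $h(x)=\mathbb E_x\tau_A$. Then $h=0$ on $A$ and $Qh=-1$ outside $A$. Hence $\mathcal E(f,h)=\mathbb E_\pi f$ for every $f$ that vanishes on $A$. Taking $f=h$, and then taking $f=\mathbf 1_{A^c}$ and applying Cauchy–Schwarz, gives the standard relations (see [18])

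$$\mathbb E_\pi\tau_A=\mathcal E(h),\qquad \mathbb E_\pi\tau_A\ge\frac{\pi(A^c)^2}{\mathcal E(\mathbf 1_A)}.\tag{3}$$

We write $\tau_k$ for the hitting time of the states in which link $k$ is active.

### B. Average age calculation

**Proposition 1.** *On every conflict graph, $\overline\Delta_k=1/\lambda_k+D_k$, where $D_k=1/H_k+\mathbb E_\pi\tau_k$.*

*Proof.* By ergodicity, $\overline\Delta_k$ is the mean age at time $0$ in the stationary system. This age is the sum of two terms. The first is the time since the last completed transmission of link $k$. The second is the time between that completion and the last arrival before it, and has mean $1/\lambda_k$ because the arrivals are independent of $X$.

The completions form a stationary point process, so the first term has the same law as the time until the next completion. That time is $\tau_k$ plus an exponential time of rate $H_k$. ∎

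For a complete graph, Proposition 1 reduces to the closed form of [7]. For other graphs we use the following bounds.

**Lemma 1.** *For all rates and every link $k$,*

$$D_k\ge\frac{3}{4\theta_kH_k},\qquad D_k\ge\frac1{H_k}+\frac1\kappa\sum_{j\sim k}\frac{\theta_j}{H_j}.\tag{4}$$

*If $\sum_{j\sim k}R_j/H_j\le1$, then also*

$$D_k\le\frac1{H_k}+\frac3{R_k}+3\sum_{j\sim k}\frac{R_j}{H_j^2}.\tag{5}$$

*Proof.* By (3), $\mathbb E_\pi\tau_k\ge(1-\theta_k)^2/(\theta_kH_k)$. Since $\theta+(1-\theta)^2\ge3/4$, the first bound in (4) follows. For the second, note that $\mathbb E_x\tau_k\ge1/H_j$ for each neighbor $j$ of $k$ that is active in $x$, and that there are at most $\kappa$ such neighbors.

To prove (5), give each link $j$ two Poisson clocks, of rates $R_j$ and $H_j$. An inactive link starts at a tick of the first clock if no neighbor is active. An active link stops at a tick of the second. For $j\sim k$, let $Y_j(t)=1$ if the latest tick of $j$ came from its first clock, and $Y_j(t)=0$ otherwise. In stationarity the $Y_j$ are independent two-state chains, and $j$ is inactive whenever $Y_j=0$.

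Put $\nu_j=R_j/H_j$. The state $Y=0$ has probability $\pi_0=\prod_{j\sim k}(1+\nu_j)^{-1}\ge1/e$. For a finite irreducible chain, the mean hitting time of a state $0$ from stationarity is $\int_0^\infty(P_t(0,0)/\pi_0-1)\,dt$ [18, Ch. 2]. For $Y$ this equals

$$\int_0^\infty\Big(\prod_{j\sim k}\big(1+\nu_je^{-(R_j+H_j)t}\big)-1\Big)dt\le\frac1{\pi_0}\sum_{j\sim k}\frac{\nu_j}{H_j},$$

where we used $\prod_j(1+a_j)-1\le(\sum_ja_j)\prod_j(1+a_j)$ for $a_j\ge0$.

The ticks of the first clock of $k$ that find $Y=0$ form a renewal process of rate $R_k\pi_0$. Starting from $Y=0$, the mean time to the next such tick is therefore $1/(R_k\pi_0)$. Link $k$ is active just after any such tick. Adding the two mean times proves (5). ∎

### C. Average age minimization

Lemma 1 suggests replacing (2) by the following convex problem:

$$\begin{aligned}&\underset{\boldsymbol R}{\text{minimize}}&&U(\boldsymbol R)=\sum_{k=1}^Nw_k\Big(\frac1{\lambda_k}+\frac1{H_k}+\frac3{R_k}+3\sum_{j\sim k}\frac{R_j}{H_j^2}\Big)\\&\text{subject to}&&\sum_{j\sim k}\frac{R_j}{H_j}\le1,\quad 0<R_k\le\min(R_{UB},H_k),\quad k=1,\dots,N.\end{aligned}\tag{6}$$

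**Theorem 1.** *The optimal value $U^*$ of (6) satisfies $\mathrm{OPT}\le U^*\le(4\kappa+3)\,\mathrm{OPT}$. Problem (2) has a deterministic $8\kappa$-approximation.*

*Proof.* By (5), $\overline\Delta(\boldsymbol R)\le U(\boldsymbol R)$ on the feasible set of (6). This gives the first inequality.

Now take any $\boldsymbol R$ that is feasible for (2), with its quantities $\theta_k$ and $D_k$, and put $R'_k=\theta_kH_k/\kappa$. Then $R'_k\le\min(R_k,H_k)$. Also $\sum_{j\sim k}\theta_j\le\kappa$, so $\boldsymbol R'$ is feasible for (6). By (4),

$$\frac3{R_k'}\le4\kappa D_k,\qquad\frac1{H_k}+3\sum_{j\sim k}\frac{R'_j}{H_j^2}\le3D_k.$$

Hence $U(\boldsymbol R')\le(4\kappa+3)\overline\Delta(\boldsymbol R)$, which gives the second inequality.

Problem (6) has a separable convex objective and linear constraints, so a feasible point of value at most $\frac87U^*$ can be found in polynomial time. Finally, $\frac87(4\kappa+3)\le8\kappa$. ∎

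**Remark 1.** As in [7], the minimizer does not depend on the arrival rates.

### D. Hardness of average age minimization

Problem (6) is cautious, since it keeps every neighborhood silent for a constant fraction of the time. Our main result is that its guarantee is nevertheless close to the best that can be achieved efficiently.

**Theorem 2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix $\varepsilon\in(0,1)$, and consider only networks with $\lambda_k=H_k=1$ for all $k$.*

*(a) Let all weights equal $1$, and fix any $R_{UB}\in[1,\infty]$. Then (2) has no $O(\kappa^{1-\varepsilon})$-approximation and no $O(N^{1/14})$-approximation.*

*(b) Let $R_{UB}=\infty$. Then (2) has no $O(N^{1-\varepsilon})$-approximation, even if the weights take only two values whose ratio is polynomial in $N$.*

We reduce from graph coloring. Let $F$ be a graph on $\{1,\dots,n\}$ with $n\ge2$, and let $1\le q\le n$ be an integer. Put

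$$u=2n+2,\qquad\nu=u^5.$$

Our network is made of *groups*. The links of a group all conflict with each other. When two groups conflict, every link of one conflicts with every link of the other. The groups are:

- the *cells* $C_0,\dots,C_n$, with $b$ links each;
- the *spacers* $S_{j,a}$, for $1\le j\le n$ and $1\le a\le q$, with $d$ links each;
- two *hubs* $z$ and $z'$, each a single link.

The conflicts between groups are exactly the following:

1. $S_{j,a}$ conflicts with $C_{j-1}$ and $C_j$.
2. $S_{j,a}$ conflicts with $S_{j,a'}$ for $a'\ne a$, and with $S_{i,a}$ whenever $ij$ is an edge of $F$. This is the classical encoding of colorings as independent sets.
3. The hub $z$ conflicts with all cells.
4. The hub $z'$ conflicts with all spacers and with $z$.

At most one spacer with a given index $j$ can be active. It follows that $\kappa=n+2$, attained at $z$. We use two choices of the parameters, one for each part of Theorem 2.

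| Setting | $b$ | $d$ | Weight of a cell link | Other weights | Size |
|---|---|---|---|---|---|
| (a) | $u^{12}$ | $u^5$ | $1$ | $1$ | $N\le u^{13}$ |
| (b) | $1$ | $1$ | $1$ | $u^{-14}$ | $N\le4nq$ |

The idea is as follows. The hub $z$ can transmit only when all cells are silent. If the cells behave independently, this happens often enough only when few of them are active on average, which makes their own ages large. A coloring of $F$ removes the obstacle. It selects spacers that form an induced path with the cells, and at high rates this path can pass from "all cells active" to "all spacers active" by moving a single gap from one end to the other.

The next lemma makes this precise. The two lemmas after it show that any good choice of rates must use many spacers at once, and that simulation reveals them.

**Lemma 2.** *If $F$ is $q$-colorable, then $\mathrm{OPT}\le82(n+2)b^2$ in both settings.*

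*Proof.* See Appendix A. ∎

**Lemma 3.** *In either setting, suppose that the rates $\boldsymbol R$ and a number $\gamma\ge1$ satisfy*

$$\overline\Delta(\boldsymbol R)\le82\gamma(n+2)b^2,\qquad K:=\frac n{110\gamma}\ge128\ln u.\tag{7}$$

*Let $B$ be the set of states with at least $K/4$ active spacers. Then $\pi(B)\ge u^{-32}$. The same implication holds if $z'$ or any spacers are deleted from the network.*

*Proof.* By (7), $\gamma\le n$. In both settings, Proposition 1 then gives, for each hub $k$,

$$\mathbb E_\pi\tau_k\le82n(n+2)u^{24}\le T:=u^{29}.\tag{8}$$

Let $Z$ be the number of active cells, so that $\mathbb E_\pi Z$ is the sum of $\theta_k$ over the $(n+1)b$ cell links. By (4) and Cauchy–Schwarz,

$$82\gamma(n+2)b^2\ge\frac34\cdot\frac{(n+1)^2b^2}{\mathbb E_\pi Z}.$$

Since $(n+1)^2\ge n(n+2)$, this gives $\mathbb E_\pi Z\ge K$. In particular, $\pi(Z\ge1)\ge K/(n+1)\ge1/u$.

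Let $A=\{Z=0\}$. The hub $z$ is active only in $A$, so $\mathbb E_\pi\tau_A\le T$. Moreover, $\mathcal E(\mathbf 1_A)=\pi(Z=1)$. By (3),

$$\pi(Z=1)\ge\frac{u^{-2}}T=u^{-31}.\tag{9}$$

Let $r_j$ be the sum of the back-off rates in $C_j$, and put $\alpha_j=r_j/(1+r_j)$. Condition on the states of all links outside the cells. By (1), the cells that are not blocked are then active independently, with probabilities $\alpha_j$. Averaging over the conditioning shows that $\sum_j\alpha_j\ge\mathbb E_\pi Z\ge K$.

Suppose now that fewer than $K/4$ spacers are active. If $z$ is active, then $Z=0$. Otherwise fewer than $K/2$ cells are blocked, so the $\alpha_j$ of the unblocked cells sum to at least $K/2$. As $\mathbf 1_{\{Z=1\}}\le2\cdot2^{-Z}$, the conditional probability of $Z=1$ is at most

$$2\prod_{j\text{ unblocked}}\Big(1-\frac{\alpha_j}2\Big)\le2e^{-K/4}\le2u^{-32}.$$

Together with (9), this gives $\pi(B)\ge u^{-31}-2u^{-32}\ge u^{-32}$. The argument did not require $z'$ or any particular spacer to be present. ∎

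Lemma 3 does not yet give an algorithm, because we do not know how to sample from $\pi$. The second hub resolves this difficulty.

**Lemma 4.** *Given the full network and rational rates satisfying (7), a randomized algorithm finds an independent set of $F$ of size at least $K/(4q)$ with probability at least $1/2$. Its running time is polynomial in $n$ and in the bit length of $\boldsymbol R$.*

*Proof.* Let $A'$ be the set of states in which $z'$ is active. Put $\delta=u^{-32}$ and $L=2T/\delta$. By Lemma 3, (8) and Markov's inequality,

$$\mathbb P_\pi\big(X(0)\in B,\ \tau_{z'}\le L\big)\ge\delta/2.$$

After $\tau_{z'}$, the hub $z'$ stays active for a unit of time with probability $1/e$. Therefore

$$\int_0^{L+1}\mathbb P_\pi\big(X(0)\in B,\ X(t)\in A'\big)\,dt\ge\frac\delta{2e}.$$

By reversibility, $B$ and $A'$ may be exchanged in the integrand. Hence the chain started from $\pi(\cdot\mid A')$ visits $B$ by time $L+1$ with probability at least $\beta:=\delta/(2e(L+1))$.

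The distribution $\pi(\cdot\mid A')$ is explicit. The hub $z$ and all spacers are inactive, and the cells are independent. Cell $C_j$ is silent with probability $1/(1+r_j)$, and its link $k$ is active with probability $R_k/(1+r_j)$.

Completions occur at total rate at most $N$, and the number of starts exceeds the number of completions by at most $N$. The expected number of jumps by time $L+1$ is thus at most $N(2L+3)$, however large the back-off rates are. By Markov's inequality, $B$ is visited within $\lceil2N(2L+3)/\beta\rceil$ jumps with probability at least $\beta/2$.

The algorithm simulates this many steps of the jump chain from $\pi(\cdot\mid A')$, and repeats the simulation $O(1/\beta)$ times. The numbers $N$, $L$ and $1/\beta$ are polynomial in $n$. All probabilities used in the simulation are rational, and can be sampled from fair bits with exponentially small error.

In a state of $B$, at least $K/(4q)$ active spacers share the same second index $a$. Their first indices form an independent set of $F$. ∎

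*Proof of Theorem 2.* We use the following theorem of Zuckerman [19], which derandomizes [20]. For every $\eta\in(0,1/2)$, it is NP-hard to distinguish $m$-vertex graphs of chromatic number at most $m^\eta$ from those of chromatic number at least $m^{1-\eta}$.

Suppose that, for a constant $c\ge1$, there is a $c\kappa^{1-\varepsilon}$-approximation on the networks of setting (a), or a $cN^{1-\varepsilon}$-approximation on those of setting (b). Let $F$ be a $q$-colorable graph on $n$ vertices, with $q\le n^{\varepsilon/4}$ and $n$ large. In either case, the approximation factor on the corresponding network is at most

$$c(4nq)^{1-\varepsilon}\le\gamma:=4c\,n^{1-3\varepsilon/4}.$$

By Lemma 2, with probability at least $2/3$ the returned rates satisfy (7), with $K=n^{3\varepsilon/4}/(440c)$. By Lemma 4, with overall probability at least $1/3$ we obtain an independent set of $F$ of size at least

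$$\frac K{4q}\ge\frac{n^{\varepsilon/2}}{1760c}\ge n^{\varepsilon/3}.$$

Now take a large instance of Zuckerman's problem with $\eta=\varepsilon/8$, and put $q=\lfloor m^{\varepsilon/8}\rfloor$. While $n\ge\sqrt m$ vertices remain uncolored, apply the above procedure to the graph they induce. Note that $q\le n^{\varepsilon/4}$. Make up to $m$ attempts to find an independent set of size at least $m^{\varepsilon/6}$, and give it a new color. Reject if all attempts fail. When fewer than $\sqrt m$ vertices remain, give each its own color and accept.

If the input is $q$-colorable, we accept with probability at least $1-m(2/3)^m$. Whenever we accept, we have found a proper coloring with at most

$$m^{1-\varepsilon/6}+\sqrt m<m^{1-\varepsilon/8}$$

colors. A graph of chromatic number at least $m^{1-\eta}$ is therefore never accepted, and NP = RP.

Finally, in setting (a) we have $N\le(2\kappa)^{13}$, so $N^{1/14}\le2\kappa^{13/14}$. The claim about $N^{1/14}$ follows from the case $\varepsilon=1/14$. ∎

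**Remark 2.** The networks of setting (a) are easy to schedule centrally. Under any scheduler, a link that completes $f$ transmissions per unit time has average age at least $1/(2f)$, and these frequencies sum to at most $1$ in each cell. The total age is thus at least $(n+1)b^2/2$.

Now serve the network in rounds. In each round the cells work in parallel, each serving its $b$ links in turn. Once all cells have finished, the remaining links, of which there are at most $b$, are served one by one. The round lengths are i.i.d., with mean at least $b$ and second moment $O(b^2+nb)=O(b^2)$. Every link then has average age $O(b)$, and the total is $O(nb^2)$.

This schedule ignores $F$ and is optimal up to a constant factor. When $F$ is $q$-colorable, Lemma 2 shows that CSMA can match it up to a constant factor. The obstacle is only that the required rates cannot be found efficiently.

## IV. An Illustrative Example

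In a single collision domain, the closed form of [7] shows that an additional link can only increase the optimal total age. Our construction shows that general conflict graphs behave very differently, even though the ages of the new links are counted in the objective.

**Theorem 3.** *Let the network $G_0$ be obtained from $G_1$ by deleting links, and let $\kappa=\kappa(G_1)$. Then*

$$\mathrm{OPT}(G_0)\le(4\kappa+3)\,\mathrm{OPT}(G_1).$$

*Conversely, for every sufficiently large $\kappa$ and every $R_{UB}\in[1,\infty]$, there is such a pair with $\lambda_k=H_k=w_k=1$ and*

$$\mathrm{OPT}(G_0)\ge\frac{\kappa-2}{14080\ln(2\kappa)}\,\mathrm{OPT}(G_1).$$

*Proof.* A feasible point of (6) for $G_1$ restricts to a feasible point for $G_0$ of no larger value. Hence $U^*(G_0)\le U^*(G_1)$, and Theorem 1 gives the first claim.

For the second, take setting (a) with $n=\kappa-2$, $q=1$ and $F$ edgeless, and call this network $G_1$. By Lemma 2, $\mathrm{OPT}(G_1)\le82(n+2)b^2$. Let $G_0$ consist of the cells and $z$ only. Put $\gamma=n/(14080\ln u)$, which is at least $1$ for large $n$ and makes $K=128\ln u$.

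The set $B$ of Lemma 3 is empty in $G_0$, so no rates on $G_0$ can satisfy (7). Hence $\mathrm{OPT}(G_0)\ge82\gamma(n+2)b^2$. Since $u\le2\kappa$, the claim follows. ∎

**Remark 3.** The added links are a vanishing fraction of the network: there are $nu^5+1$ of them, against $(n+1)u^{12}+1$ original links. They run the same protocol and exchange no messages. Their interference alone makes the cells fall silent together.

## V. Conclusion

We have examined how far the efficient calibration of CSMA in [7] extends beyond a single collision domain. A convex problem gives back-off rates within a factor $8\kappa$ of the best ones on every conflict graph. Unless NP = RP, the exponent of $\kappa$ is optimal, even for identical links. For weighted ages without a bound on the rates, the linear dependence on $N$ is optimal in the same sense.

Two questions are not settled here. Our hard instances have growing $\kappa$, so Theorem 2 says nothing about a fixed $\kappa\ge2$. Also, for the unweighted total age, we only place the best exponent of $N$ between $1/14$ and $1$.

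## Appendix A: Proof of Lemma 2

The proof is a canonical path argument in the spirit of [21].

**The rates.** Let $\varphi$ be a proper $q$-coloring of $F$, and write $S_j=S_{j,\varphi(j)}$. No two of these spacers conflict. Hence

$$C_0,\ S_1,\ C_1,\ \dots,\ S_n,\ C_n$$

is an induced path of groups, which we call the *backbone*. The other groups, including the hubs, are called *light*. There are at most $n^2+2\le u^2$ of them.

Give each backbone group the total rate $\nu$ and each light group the total rate $u^{-2}$, shared equally among the links of the group. In setting (a) every rate is at most $1$, so the rates are feasible in both settings.

**Patterns.** The *pattern* of a state is its set of active groups. Let $p(y)$ be the stationary probability of the pattern $y$. By (1), it is proportional to the product of the total rates of the groups in $y$. Given the pattern, the active links are uniform in their groups and independent.

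For any $y$, the patterns obtained by adding zero or more light groups to $y$ have total probability at most

$$(1+u^{-2})^{u^2}p(y)\le e\,p(y).\tag{10}$$

Let $\mathcal P$ be the set of patterns with no light group, and let $g=\{C_0,\dots,C_n\}$. A path on $2n+1$ vertices has $\binom{n+1+i}{2i}\le u^{2i}/(2i)!$ independent sets of size $n+1-i$. Each corresponding pattern has probability $p(g)u^{-5i}$. Since $\sum_{i\ge1}1/(2i)!<1$, we obtain

$$\sum_{y\in\mathcal P\setminus\{g\}}\sqrt{p(y)}\le u^{-1/2},\qquad\sum_{y\in\mathcal P\setminus\{g\}}p(y)\le u^{-3}p(g).\tag{11}$$

By (10) and (11), $1\le e(1+u^{-3})p(g)$. Therefore $p(g)\ge1/3$.

**Two inequalities.** Fix a link $k$. Put $h(x)=\mathbb E_x\tau_k$ and $M=\mathbb E_\pi\tau_k$, so that $M=\mathcal E(h)$ by (3). Let $\bar h(y)$ be the conditional mean of $h$ given the pattern $y$.

Take a state drawn from $\pi$ given $y$, and remove its active link in a group $\Gamma\in y$. The result is distributed as $\pi$ given $y\setminus\Gamma$. Jensen's inequality thus gives

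$$\sum_y\sum_{\Gamma\in y}p(y)\big(\bar h(y)-\bar h(y\setminus\Gamma)\big)^2\le M.\tag{12}$$

Next, suppose that the group of $k$ is inactive and unblocked in $y$. Every state $x$ with pattern $y$ then satisfies $h(x\cup k)=0$ and $\pi(x\cup k)=\pi(x)R_k$. Keeping only the corresponding terms of $\mathcal E(h)$, and using Jensen's inequality again, gives

$$p(y)R_k\,\bar h(y)^2\le M.\tag{13}$$

**Removing the light groups.** Number the light groups. If $y\notin\mathcal P$, let $y^-$ be $y$ without its highest-numbered light group. Repeating this step leads from any pattern $y$ to its backbone part $y^\circ\in\mathcal P$.

A given step $y\to y^-$ is used only by starting patterns obtained from $y$ by adding zero or more light groups. By (10), Cauchy–Schwarz and (12),

$$\sum_yp(y)\,|\bar h(y)-\bar h(y^\circ)|\le e\sum_{y\notin\mathcal P}p(y)\,|\bar h(y)-\bar h(y^-)|\le e\sqrt M.\tag{14}$$

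**Moving along the backbone.** Start from $y\in\mathcal P$. While a spacer is present, take the one $S_j$ of smallest index, remove it, and add $C_{j-1}$. This is allowed, because no spacer adjacent to $C_{j-1}$ remains. When no spacer is left, add the missing cells one at a time.

This route ends at $g$. It changes each group at most once, so it consists of at most $u$ distinct steps. In each step, the larger of the two patterns has at least $|y|$ groups, and hence has probability at least $p(y)$. By Cauchy–Schwarz and (12),

$$|\bar h(y)-\bar h(g)|\le\sqrt{uM/p(y)},\qquad y\in\mathcal P.\tag{15}$$

Combining (14), (10), (15) and (11) yields

$$M=\sum_yp(y)\bar h(y)\le\bar h(g)+e\sqrt M+e\sqrt{uM}\sum_{y\in\mathcal P\setminus\{g\}}\sqrt{p(y)}\le\bar h(g)+2e\sqrt M.\tag{16}$$

**Cell links.** Let $k\in C_j$, and take $y=g\setminus C_j$. Then $p(y)R_k=p(g)/b\ge1/(3b)$, so (13) gives $\bar h(y)\le\sqrt{3bM}$. By (12), $|\bar h(g)-\bar h(y)|\le\sqrt{3M}$. Hence $\bar h(g)\le2\sqrt{3bM}$, and (16) gives

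$$M\le(2\sqrt3+2e)^2\,b\le80b.$$

By Proposition 1, $\overline\Delta_k=2+M\le82b$.

**Other links.** Choose a pattern $y\in\mathcal P$ as follows:

- $y=g\setminus\{C_{j-1},C_j\}$ if $k\in S_{j,a}$;
- $y=\{S_1,\dots,S_n\}$ if $k=z$;
- $y=g$ if $k=z'$.

In each case the group of $k$ is inactive and unblocked in $y$. Moreover, $p(y)\ge1/(3u^{10})$ and $R_k\ge1/(u^2d)$. By (13) and (15), $\bar h(g)\le2\sqrt{3u^{12}dM}$. As before, (16) gives $M\le80u^{12}d$, and so $\overline\Delta_k\le82u^{12}d$.

**The total.** The cell links contribute at most $82(n+1)b^2$. There are at most $u^2d$ other links, so their ages sum to at most $82u^{14}d^2$. In setting (a), this equals $82u^{24}=82b^2$. In setting (b), their weighted contribution is at most $82=82b^2$. In both settings, therefore, $\overline\Delta(\boldsymbol R)\le82(n+2)b^2$. ∎
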